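# Adaptive Sampling and Its Distance from Volume Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that for any real matrix, the set of $k$ rows picked by adaptive sampling is within relative entropy $5k$ of volume sampling. The previous comparison, due to Deshpande and Vempala, bounds the likelihood ratio of the two distributions by $k!$. We show that this factor is best possible but is approached only on very rare subsets: for every $q\ge2$, the worst-case $L^q$ norm of the ratio is $\Theta(\min\{q,k\})^k$. As a result, exponential tail bounds for volume sampling carry over to adaptive sampling. The underlying inequality also shows that $O(k/(c\epsilon))$ adaptively sampled rows give a $(1+\epsilon)$-approximation of rank $k$, even if an adversary controls all but a fraction $c$ of the probability in each round.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank at least $k$. There are two standard ways to pick a random set $S$ of $k$ of its rows, both introduced in [9]. *Volume sampling* picks $S$ with probability

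$$P_S=\frac{\det(A_SA_S^T)}{\sum_{|T|=k}\det(A_TA_T^T)},$$

where $A_S$ is the submatrix formed by the rows in $S$. *Adaptive sampling* picks the rows one at a time, each with probability proportional to its squared distance from the span of the earlier ones. We write $\tilde P_S$ for the probability that its first $k$ rows form the set $S$.

Volume sampling is the easier of the two to analyze. It satisfies exact identities, and these lead to optimal bounds for low-rank approximation [9, 14]. Adaptive sampling is the easier to run, and it is widely used under the names randomly pivoted QR and randomly pivoted Cholesky [4]. The two distributions coincide when $A$ has $k$ orthonormal columns [16], a fact exploited in [7, 12]. For a general matrix they are linked by the following theorem.

**Theorem 1** ([11, Proposition 7]). *For every set $S$ of $k$ rows, $\tilde P_S\le k!\,P_S$.*

Deshpande and Vempala used this to obtain a relative-error approximation from $O(k/\epsilon+k^2\log k)$ adaptively sampled rows. Factorial bounds of the same kind were later used for $\ell_p$ subspace approximation [10] and for starting Markov chains [18].

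Subsequent improvements have come by other routes. Volume sampling can be implemented exactly [8], and other algorithms achieve relative error with $O(k/\epsilon)$ rows [3, 14]. For adaptive sampling itself, Chen et al. [4] showed that the expected squared error after $k$ rounds is at most $2^k$ times the optimum. Epperly [13] showed that $O(k/\epsilon+k\sqrt{\log k})$ rounds bring this factor down to $1+\epsilon$.

These results concern the approximation error and leave the comparison of the two distributions open. How far is adaptive sampling from volume sampling? The factor $k!$ counts the orders in which $S$ can be picked, and it allows all of them to be favorable at once. Can that happen? Can it happen for the sets that the algorithm actually picks?

### 1.1 Our Results

Let $A_k$ be the best rank-$k$ approximation of $A$, and let $\tau=\|A-A_k\|_F^2$. The *ridge leverage score* [1, 5] of the $i$-th row $a_i$ is

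$$\ell_i=a_i^T\left(A^TA+\frac{\tau}{k}I\right)^{+}a_i .$$

These scores sum to at most $2k$. Our main result replaces the factorial in Theorem 1 by a single exponential, at the price of a small power of $P_S$.

**Theorem 2.** *For every set $S$ of $k$ rows with $P_S>0$ and every $0<\alpha\le1$,*

$$\tilde P_S\le\left(\frac{2e^{1+\alpha}}{\alpha}\right)^kP_S^{\,1-\alpha}\prod_{i\in S}\ell_i^{\,\alpha}.$$

Both distributions are supported on the linearly independent sets of rows. Summing over those sets, define

$$D(\tilde P\|P)=\sum_S\tilde P_S\ln\frac{\tilde P_S}{P_S},\qquad R_q(A)=\left(\sum_SP_S\Big(\frac{\tilde P_S}{P_S}\Big)^q\right)^{1/q}.$$

Theorem 1 gives $D(\tilde P\|P)\le\ln k!$ and $R_q(A)\le k!$. From Theorem 2 we get the following.

**Theorem 3.** *For every matrix $A$ of rank at least $k$,*

$$D(\tilde P\|P)\le5k\qquad\text{and}\qquad R_q(A)\le\big(21\min\{q,k\}\big)^k\quad\text{for all }q\ge2.$$

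*With probability at least $1-e^{-k}$, the set picked by adaptive sampling satisfies $\tilde P_S\le e^{5k}P_S$.*

Section 4 gives matching lower bounds. For $k\ge2$, the relative entropy can be $\Omega(k)$, the norm $R_q$ can be $\Omega(\min\{q,k\})^k$, and the constant $k!$ in Theorem 1 cannot be lowered.

Theorem 3 lets us study adaptive sampling through volume sampling: an event of probability at most $e^{-10k}$ under the latter has probability at most $e^{-k}$ under the former. In Section 3.2 we use this to bound the whole spectrum of the residual after exactly $k$ rounds, and the volume of the chosen rows.

The inequality behind Theorem 2 applies to many other sampling rules. The adaptive procedure in [11] is stated with probabilities that need only be at least $c$ times the exact ones. We determine how many rounds it needs in that generality.

**Theorem 4.** *Let $A$ have rank greater than $k$, and let $0<c,\epsilon\le1$. Pick one row per round, where row $i$ has probability at least $c\|E^{(i)}\|^2/\|E\|_F^2$ and $E$ is the current residual (stop if $E=0$). The probabilities may otherwise depend arbitrarily on the past. After $O(k/(c\epsilon))$ rounds, with probability at least $3/4$, the set $S$ of chosen rows satisfies*

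$$\|A-\pi_{\mathrm{span}(S),k}(A)\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 .$$

The number of rounds is optimal up to a constant, since $\Omega(k/\epsilon)$ distinct rows can be necessary [11] and the sampler may repeat an old row with probability $1-c$. The bounds quoted above from [4, 13] are for $c=1$.

**Notation.** The rows $a_1,\dots,a_m$ of $A$ are treated as column vectors, and $\sigma_1\ge\sigma_2\ge\cdots$ are its singular values. As in [11], $\pi_V(A)$ is $A$ with its rows projected onto the subspace $V$, and $\pi_{V,k}(A)$ is the best approximation of rank at most $k$ with rows in $V$. The *residual* of $S$ is $E=A-\pi_{\mathrm{span}(S)}(A)$, and $E^{(i)}$ is its $i$-th row. For a symmetric matrix $M$, we write $M|_V$ for its compression to $V$, that is, the symmetric operator on $V$ with the same quadratic form.

## 2 Sampling Tools

We first recall what we need about volume sampling and leverage scores, and then prove the inequality on which our upper bounds rest.

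### 2.1 Volume Sampling

Let $Z_j(A)=\sum_{|T|=j}\det(A_TA_T^T)$. The following consequence of the Cauchy–Binet formula is the basis of the analysis in [9].

**Lemma 5** ([9]). *$Z_j(A)$ is the $j$-th elementary symmetric polynomial in $\sigma_1^2,\sigma_2^2,\dots$. Equivalently, $\det(I+xA^TA)=\sum_jx^jZ_j(A)$.*

The next lemma extends the error calculation of [9] in a standard way. It is used only in Section 3.2.

**Lemma 6.** *Suppose $\tau>0$, and let $E$ be the residual of a volume sample of $k$ rows. Then*

$$\mathsf E\left[\det\Big(I+\frac k\tau E^TE\Big)\right]\le(2e^2)^k.$$

*Proof.* If $T$ is disjoint from $S$, then $\det(A_SA_S^T)\det(E_TE_T^T)=\det(A_{S\cup T}A_{S\cup T}^T)$. If $T$ meets $S$, then $\det(E_TE_T^T)=0$. Hence

$$\mathsf E[Z_j(E)]=\binom{k+j}{j}\frac{Z_{k+j}(A)}{Z_k(A)}.$$

Among any $k+j$ distinct indices, the $j$ largest exceed $k$. So Lemma 5 gives $Z_{k+j}(A)\le Z_k(A)\,\tau^j/j!$. The expectation in the lemma is therefore at most $\sum_j2^{k+j}k^j/j!=(2e^2)^k$. □

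### 2.2 Ridge Leverage Scores

We use two standard properties of the scores. First,

$$\ell_i=\max_z\frac{(a_i\cdot z)^2}{\|Az\|^2+(\tau/k)\|z\|^2},\tag{1}$$

where $z$ ranges over the nonzero vectors in the row space of $A$. Second,

$$\sum_i\ell_i=\sum_{l:\,\sigma_l>0}\frac{\sigma_l^2}{\sigma_l^2+\tau/k}\le2k,$$

because the first $k$ terms and the remaining terms each contribute at most $k$. It follows that for every $s\ge1$,

$$\sum_{|S|=s}\ \prod_{i\in S}\ell_i\le\frac{(2k)^s}{s!}\le\Big(\frac{2ek}{s}\Big)^s.\tag{2}$$

### 2.3 Summing over Orders

The probability that a sequential procedure picks a given set is a sum over all orders of that set. The next lemma bounds such a sum without paying for the number of its terms.

**Lemma 7.** *Let $v_1,\dots,v_s$ be linearly independent vectors in a Euclidean space, with Gram matrix $G$. For every sequence $\omega$ of fewer than $s$ distinct indices, let $N_\omega$ be a positive semidefinite matrix such that*

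$$\operatorname{tr}N_\omega\le1\qquad\text{and}\qquad N_\omega v_i=0\ \text{ for all }i\text{ in }\omega.$$

*Then for every $\alpha>0$,*

$$\sum_{(i_1,\dots,i_s)}\ \prod_{j=1}^sv_{i_j}^TN_{(i_1,\dots,i_{j-1})}v_{i_j}\ \le\ \Big(\frac{2e^{2\alpha}}{\alpha}\Big)^s(\det G)^{1-\alpha}\prod_{i=1}^s\|v_i\|^{2\alpha},$$

*where the sum is over all permutations of $\{1,\dots,s\}$.*

The proof strengthens the statement by a correction factor and then uses induction. Inducting on a quantity defined by an optimization is in the spirit of Gurvits's capacity method [15]. Controlling a sum of rank-one matrices by a barrier is in the spirit of Batson, Spielman and Srivastava [2].

*Proof.* Write $\mathbf v=(v_1,\dots,v_s)$ and $u_i=v_i/\|v_i\|$. For $t\in\mathbb R^s$, let

$$M(t)=I-\frac\alpha2\sum_it_i^2u_iu_i^T,$$

and define

$$\Psi(\mathbf v)=\max_{t:\ M(t)\succeq0}\ e^{\alpha\sum_it_i}\det M(t).$$

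The feasible set is compact and contains $t=0$, so the maximum exists and $\Psi(\mathbf v)\ge1$. We prove by induction on $s$ that the sum in the lemma is at most

$$F(\mathbf v)=\Big(\frac{2e^{2\alpha}}{\alpha}\Big)^s\ \frac{(\det G)^{1-\alpha}\prod_i\|v_i\|^{2\alpha}}{\Psi(\mathbf v)^2}.$$

For $s=0$ both sides equal $1$.

Let $s\ge1$, let $t$ be a maximizer, and put $M=M(t)$. The maximum is positive, so $M\succ0$ and $t$ is an interior point. Setting the logarithmic derivative in $t_i$ to zero gives

$$t_i\,u_i^TM^{-1}u_i=1.\tag{3}$$

Since $M\preceq I$, this implies $0<t_i\le1$ for every $i$.

Now fix an index $i$, and let $Q=I-u_iu_i^T$. Let $\mathbf v/i$ be the linearly independent family $(Qv_l)_{l\ne i}$. Its Gram determinant is $\det G/\|v_i\|^2$. Its vectors have lengths $r_l\|v_l\|$, where $r_l=\|Qu_l\|\in(0,1]$.

To bound $\Psi(\mathbf v/i)$ from below, we use the point $t'_l=r_lt_l$, $l\ne i$. The corresponding matrix is

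$$M'=I-\frac\alpha2\sum_{l\ne i}t_l^2\,Qu_lu_l^TQ=u_iu_i^T+QMQ\succ0.$$

By Cramer's rule in an orthonormal basis containing $u_i$, and then by (3),

$$\det M'=\det\big(M|_{u_i^\perp}\big)=\det M\cdot u_i^TM^{-1}u_i=\frac{\det M}{t_i}.$$

Also, since $t_i\le1$ and $t_l(1-r_l)\le1-r_l\le-\ln r_l$,

$$\sum_{l\ne i}t'_l\ \ge\ \sum_lt_l-1+\sum_{l\ne i}\ln r_l.$$

Together these give

$$\Psi(\mathbf v/i)\ \ge\ \Psi(\mathbf v)\,\frac{e^{-\alpha}}{t_i}\prod_{l\ne i}r_l^{\alpha}.$$

Substituting in the definition of $F$, we get

$$\frac{F(\mathbf v/i)}{F(\mathbf v)}=\frac{\alpha}{2e^{2\alpha}}\cdot\frac{\prod_{l\ne i}r_l^{2\alpha}}{\|v_i\|^2}\cdot\frac{\Psi(\mathbf v)^2}{\Psi(\mathbf v/i)^2}\ \le\ \frac{\alpha t_i^2}{2\|v_i\|^2}.\tag{4}$$

Finally, group the permutations by their first index $i$. If $\omega$ begins with $i$, then $N_\omega v_i=0$, so $N_\omega=QN_\omega Q$. Thus we may replace each $v_l$ by $Qv_l$ in all factors after the first, and these matrices satisfy the hypothesis of the lemma for the family $\mathbf v/i$. By induction, the whole sum is at most

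$$\begin{aligned}
\sum_i(v_i^TN_\emptyset v_i)\,F(\mathbf v/i)&\le F(\mathbf v)\sum_i\frac{\alpha t_i^2}{2}\,u_i^TN_\emptyset u_i&&\text{(using (4))}\\
&=F(\mathbf v)\operatorname{tr}\big(N_\emptyset(I-M)\big)\\
&\le F(\mathbf v)&&\text{(as }M\succ0\text{ and }\operatorname{tr}N_\emptyset\le1\text{)}.
\end{aligned}$$

□

## 3 Comparison with a single-exponential loss

In this section we apply Lemma 7, first to exact adaptive sampling and then to a larger class of sampling rules.

### 3.1 The likelihood ratio

We begin with Theorem 2. The idea is to measure the rows in $S$ in an inner product that depends on $S$.

*Proof of Theorem 2.* Let $V=\mathrm{span}(S)$, which has dimension $k$, and define

$$\lambda=\frac{\|A-\pi_V(A)\|_F^2}{k},\qquad B=(A^TA+\lambda I)|_V,\qquad v_i=B^{-1/2}a_i\quad(i\in S).$$

The operator $B$ is positive definite, because $V$ is spanned by rows of $A$. Also $\lambda\ge\tau/k$, so (1) gives

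$$\|v_i\|^2=\max_{0\ne z\in V}\frac{(a_i\cdot z)^2}{\|Az\|^2+\lambda\|z\|^2}\le\ell_i.\tag{5}$$

Let $\omega$ be a sequence of $j<k$ distinct rows from $S$. Let $Q_\omega$ be the orthogonal projector onto the subspace of $V$ orthogonal to these rows. Once they have been picked, the squared Frobenius norm of the residual is

$$T_\omega=\|AQ_\omega\|_F^2+k\lambda\ \ge\ \|AQ_\omega\|_F^2+(k-j)\lambda=\operatorname{tr}(BQ_\omega).$$

So $N_\omega=B^{1/2}Q_\omega B^{1/2}/T_\omega$ is a positive semidefinite operator on $V$ with trace at most $1$, and it annihilates $v_i$ for each $i$ in $\omega$. For $i\in S$, the probability that row $i$ comes next is

$$\frac{\|Q_\omega a_i\|^2}{T_\omega}=v_i^TN_\omega v_i.$$

Thus $\tilde P_S$ is exactly the sum in Lemma 7.

It remains to bound the Gram determinant of the $v_i$, which is

$$\det G=\frac{\det(A_SA_S^T)}{\det B}=P_S\,\frac{Z_k(A)}{\det B}.$$

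If $\lambda=0$, then $V$ is the row space of $A$ and $\det B=Z_k(A)$. If $\lambda>0$, then

$$\begin{aligned}
\lambda^{n-k}Z_k(A)&\le\det(A^TA+\lambda I)&&\text{(using Lemma 5)}\\
&\le\det B\cdot\det\big((A^TA+\lambda I)|_{V^\perp}\big)&&\text{(by Fischer's inequality)}\\
&\le\det B\cdot\lambda^{n-k}\exp\Big(\frac{\operatorname{tr}(A^TA|_{V^\perp})}{\lambda}\Big)\\
&=\det B\cdot\lambda^{n-k}e^k.
\end{aligned}$$

In both cases $\det G\le e^kP_S$. Since $\alpha\le1$, Lemma 7 and (5) give

$$\tilde P_S\le\Big(\frac{2e^{2\alpha}}{\alpha}\Big)^k(e^kP_S)^{1-\alpha}\prod_{i\in S}\ell_i^{\,\alpha},$$

which is the stated bound. □

*Proof of Theorem 3.* Apply Theorem 2 with $\alpha=1/q$ and raise both sides to the power $q$. This gives

$$P_S\Big(\frac{\tilde P_S}{P_S}\Big)^q\le(2eq)^{qk}\,e^k\prod_{i\in S}\ell_i .$$

Summing over $S$ and using (2),

$$R_q(A)^q\le(2eq)^{qk}(2e^2)^k.\tag{6}$$

For $q\ge2$ this yields $R_q(A)\le(2\sqrt2\,e^2q)^k\le(21q)^k$. Theorem 1 gives $R_q(A)\le k!\le k^k$, and the bound on $R_q(A)$ follows.

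Next take $q=6$ in (6). Since $6\ln(12e)+\ln(2e^2)<24$,

$$\mathsf E_{S\sim\tilde P}\left[\big(\tilde P_S/P_S\big)^5\right]=R_6(A)^6\le e^{24k}.$$

By Jensen's inequality, $D(\tilde P\|P)\le24k/5$. By Markov's inequality, $\tilde P_S/P_S$ exceeds $e^{5k}$ with probability at most $e^{-k}$. □

### 3.2 Transferring tail bounds

**Corollary 8.** *For every family $\mathcal F$ of $k$-subsets of rows and every $q\ge2$,*

$$\tilde P(\mathcal F)\le(21q)^k\,P(\mathcal F)^{1-1/q}.$$

*In particular, if $P(\mathcal F)\le e^{-10k}$ then $\tilde P(\mathcal F)\le e^{-k}$.*

*Proof.* Hölder's inequality gives $\tilde P(\mathcal F)\le R_q(A)P(\mathcal F)^{1-1/q}$. For the last statement take $q=2$ and note that $42<e^4$. □

Here are two applications. Neither needs any further analysis of the adaptive procedure.

**Corollary 9.** *Let $S$ be picked by $k$ rounds of adaptive sampling, and let $E$ be its residual. Each of the following holds with probability at least $1-e^{-k}$.*

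*(a) Provided $\tau>0$,*

$$\sum_l\ln\Big(1+\frac{k\,\sigma_l(E)^2}{\tau}\Big)\le13k.$$

*(b) The chosen rows satisfy*

$$\det(A_SA_S^T)\ge\Big(\frac{k}{e^{11}m}\Big)^k\max_{|T|=k}\det(A_TA_T^T).$$

*Proof.* Under volume sampling, Lemma 6 and Markov's inequality show that (a) fails with probability at most $(2e^2)^ke^{-13k}\le e^{-10k}$. A set that violates (b) has $P_S\le(k/(e^{11}m))^k$. There are at most $(em/k)^k$ sets in all, so (b) also fails with probability at most $e^{-10k}$. Now apply Corollary 8. □

With Theorem 1 in place of Corollary 8, the same arguments give $O(k\log k)$ in (a) and $(em)^{-k}$ in (b). When $m=O(k)$, part (b) says that adaptive sampling approximates the largest volume within a factor $e^{O(k)}$. Nikolov [17] obtains a factor of this order, for all $m$, by convex programming.

### 3.3 Sampling along arbitrary directions

Lemma 7 places no restriction on how the matrices $N_\omega$ are chosen. We can therefore analyze the following procedure, in which the choices in Step 1 may be randomized and may depend on everything that has happened so far.

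> **Directional Sampling**
>
> Input: $A\in\mathbb R^{m\times n}$ and an integer $k$ with $\tau=\|A-A_k\|_F^2>0$.
>
> 1. Either stop, or choose a unit vector $z$ that is orthogonal to all rows picked so far and has $\|Az\|^2\ge\tau/k$.
> 2. Pick row $i$ with probability $(a_i\cdot z)^2/\|Az\|^2$, and return to Step 1.

**Proposition 10.** *However the directions are chosen, the procedure picks $s$ or more rows with probability at most $(162k/s)^s$.*

*Proof.* Let $B=A^TA+(\tau/k)I$ and $v_i=B^{-1/2}a_i$, so that $\|v_i\|^2=\ell_i$. For a direction $z$ chosen in Step 1, let $y=B^{1/2}z/\|B^{1/2}z\|$. This unit vector is orthogonal to $v_i$ for every row $i$ already picked. Since $\|B^{1/2}z\|^2\le2\|Az\|^2$, row $i$ is picked next with probability at most $2(v_i\cdot y)^2$.

Put $y=0$ if the procedure stops. Let $N_\omega$ be the conditional expectation of $yy^T$ in the next round, given that the rows picked so far are the sequence $\omega$. If that event has probability zero, let $N_\omega=0$. These matrices satisfy the hypothesis of Lemma 7, and the probability that row $i$ follows $\omega$ is at most $2v_i^TN_\omega v_i$.

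The rows picked are linearly independent. By Lemma 7 with $\alpha=1$, the first $s$ of them form a given set $S$ with probability at most $(4e^2)^s\prod_{i\in S}\ell_i$. By (2), the sum over all $S$ is at most $(8e^3k/s)^s\le(162k/s)^s$. □

For example, let $z$ always be a top right singular vector of the residual. Then $450k$ rounds give $\|E\|_2^2\le\tau/k$ with probability at least $1-e^{-450k}$. Spectral guarantees of this kind with $O(k)$ rows are known from sparsification [2, 6]. Here the barrier is needed only in the analysis.

We can now prove Theorem 4. Its second phase is the expected-decrease argument familiar from [9, 4].

*Proof of Theorem 4.* The first phase reduces $\|E\|_F^2$ below $4\tau$. Consider a round that starts with $\|E\|_F^2\ge4\tau$. Let $\mu_1\ge\mu_2\ge\cdots$ be the nonzero squared singular values of $E$, with right singular vectors $z_1,z_2,\dots$. Each $z_l$ is orthogonal to the rows picked so far, so

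$$\|Az_l\|^2=\mu_l,\qquad\|E^{(i)}\|^2=\sum_l(a_i\cdot z_l)^2.$$

Let $H=\{l:\mu_l\ge\tau/k\}$ and $\mu(H)=\sum_{l\in H}\mu_l$. Since $\mu_l\le\sigma_l^2$, the values outside $H$ sum to at most $k\cdot\tau/k+\tau=2\tau$. Hence $\mu(H)\ge\|E\|_F^2/2$, and row $i$ has probability at least

$$\frac c2\sum_{l\in H}\frac{\mu_l}{\mu(H)}\cdot\frac{(a_i\cdot z_l)^2}{\|Az_l\|^2}.$$

So the round can be simulated by tossing an independent coin with heads probability $c/2$. On heads, we choose $l\in H$ with probability $\mu_l/\mu(H)$ and sample along $z_l$. On tails, we sample from the remaining probability mass. The rounds with heads form a run of Directional Sampling, in which the rounds with tails count as part of the random choice of directions.

Take $s=450k$ and $t_1=\lceil4s/c\rceil$. If $\|E\|_F^2\ge4\tau$ after $t_1$ rounds, then either there were fewer than $s$ heads in $t_1$ tosses, or Directional Sampling picked $s$ rows. By the Chernoff bound and Proposition 10, this has probability at most $e^{-s/4}+e^{-s}<1/8$.

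For the second phase, condition on a history with $\|E\|_F^2<4\tau$. This bound persists in later rounds. Let the columns of $U$ be the top $k$ left singular vectors of $A$, and let $\phi=\|U^TE\|_F^2$. No round increases $\phi$, and picking a row with $E^{(i)}\ne0$ decreases it by $\|U^TEE^{(i)}\|^2/\|E^{(i)}\|^2$. While $E\ne0$, the expected decrease is thus at least

$$\frac{c\,\|U^TEE^T\|_F^2}{\|E\|_F^2}\ \ge\ \frac{c\,\|U^TEE^TU\|_F^2}{4\tau}\ \ge\ \frac{c\,\phi^2}{4k\tau}.$$

Let $f_t$ be the expectation of $\phi$ after $t$ rounds of this phase. By Jensen's inequality, $f_{t+1}\le f_t-cf_t^2/(4k\tau)$. So $1/f_t$ grows by at least $c/(4k\tau)$ per round as long as it is finite, and $f_t\le4k\tau/(ct)$. After $t_2=\lceil32k/(c\epsilon)\rceil$ rounds, Markov's inequality gives $\phi\le\epsilon\tau$ with probability at least $7/8$.

The matrix $UU^T\pi_{\mathrm{span}(S)}(A)$ has rank at most $k$ and rows in $\mathrm{span}(S)$. Its squared distance from $A$ is

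$$\|A-UU^TA\|_F^2+\|UU^TE\|_F^2=\tau+\phi.$$

So $t_1+t_2=O(k/(c\epsilon))$ rounds suffice with probability at least $3/4$. □

## 4 Lower bounds for the likelihood ratio

We now show that Theorems 1 and 3 are tight. The first example has columns of rapidly decreasing size, so that adaptive sampling behaves like Gaussian elimination with random pivots.

**Proposition 11.** *Let $k\ge1$.*

*(a) For every $0<\delta<1$, there is a $2k\times k$ matrix of rank $k$ and a set $S$ with $\tilde P_S\ge(1-\delta)\,k!\,P_S>0$.*

*(b) For every $q\ge k$, there is a $2k\times k$ matrix $A$ of rank $k$ with $R_q(A)\ge(k/e^6)^k$.*

*Proof.* Let $\Gamma$ be a $k\times k$ matrix all of whose minors are nonzero. For $0<\rho,\eta<1$, define

$$W=\frac{\Gamma\,\mathrm{diag}(\rho,\rho^2,\dots,\rho^k)}{\|\Gamma\|_F},\qquad A_0=\begin{pmatrix}I\\W\end{pmatrix},\qquad A=A_0\Lambda,$$

where $\Lambda=\mathrm{diag}(\eta,\eta^2,\dots,\eta^k)$. Note that $\|W\|_2\le\rho$. Let $S$ consist of the last $k$ rows. For every $\eta$,

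$$P_S=\frac{\det(W)^2}{\det(I+W^TW)}.$$

We compute the limit of $\tilde P_S$ as $\eta\to0$. Fix an order $\omega=(i_1,\dots,i_k)$ of the rows $w_1,\dots,w_k$ of $W$, and suppose that the first $j-1$ have been picked. Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis. For each $l\ge j$, there is a unique vector $x^{(l)}\in\mathbf e_l+\mathrm{span}(\mathbf e_1,\dots,\mathbf e_{j-1})$ orthogonal to $w_{i_1},\dots,w_{i_{j-1}}$.

The vectors $\eta^l\Lambda^{-1}x^{(l)}$, $l\ge j$, form a basis for the orthogonal complement of the picked rows of $A$, and they converge to $\mathbf e_j,\dots,\mathbf e_k$. So for each row $b$ of $A_0$, the squared distance of $\Lambda b$ from the span of the picked rows is $\eta^{2j}\big((b\cdot x^{(j)})^2+o(1)\big)$. Writing $x_{\omega,j}=x^{(j)}$, the probability that $i_j$ comes next tends to

$$\frac{(w_{i_j}\cdot x_{\omega,j})^2}{\|A_0x_{\omega,j}\|^2}.$$

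The matrix with columns $x_{\omega,j}$ is unit upper triangular, and the matrix $(w_{i_l}\cdot x_{\omega,j})_{l,j}$ is lower triangular. So the product of the numerators over $j$ is $\det(W)^2$. Therefore

$$L:=\lim_{\eta\to0}\frac{\tilde P_S}{P_S}=\det(I+W^TW)\sum_\omega\prod_{j=1}^k\frac1{\|A_0x_{\omega,j}\|^2}\ \ge\ \frac1{(1+\rho^2)^k}\sum_\omega\prod_{j=1}^k\frac1{\|x_{\omega,j}\|^2}.\tag{7}$$

Let $y\in\mathbb R^j$ span the kernel of the submatrix of $\Gamma$ with rows $i_1,\dots,i_{j-1}$ and columns $1,\dots,j$. For $l\le j$, the $l$-th coordinate of $x_{\omega,j}$ is $\rho^{j-l}y_l/y_j$. Hence

$$\|x_{\omega,j}\|^2=\frac1{y_j^2}\sum_{l\le j}\rho^{2(j-l)}y_l^2.\tag{8}$$

For fixed $\Gamma$ this tends to $1$ as $\rho\to0$. The right side of (7) then tends to $k!$, which proves (a).

For (b), take $\rho=1/2$ and let $\Gamma$ have independent standard Gaussian entries. The kernel above is a uniformly random line, so in (8) we may take $y$ to be a standard Gaussian vector. A standard Gaussian $g$ has $\mathsf E\ln g^2\ge-1.28$. By Jensen's inequality,

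$$\mathsf E\ln\|x_{\omega,j}\|^2\le\ln(4/3)+1.28.$$

Applying the A.M.–G.M. inequality to the $k!$ terms in (7), we get

$$\mathsf E\ln L\ \ge\ \ln k!-k\big(\ln(5/4)+\ln(4/3)+1.28\big)\ \ge\ k\ln k-2.8k.$$

Next, $\det(\Gamma)^2$ is distributed as a product of $k$ chi-squared variables, each with at least one degree of freedom. So $\mathsf E\ln\det(\Gamma)^2\ge-1.28k$. Also $\mathsf E\ln\|\Gamma\|_F^2\le2\ln k$. Thus

$$\mathsf E\ln P_S\ \ge\ -1.28k-2k\ln k-k(k+1)\ln2-k\ln(5/4)\ \ge\ -3k^2.$$

Since $q\ge k$, some $\Gamma$ with nonzero minors satisfies

$$\ln L+\frac1q\ln P_S\ \ge\ k\ln k-5.8k.$$

As $R_q(A)\ge P_S^{1/q}\cdot\tilde P_S/P_S$, part (b) follows by taking $\eta$ small enough. □

To handle smaller values of $q$, we combine such matrices in blocks.

**Proposition 12.** *Let $k\ge2$. For every $q\ge1$, there is a matrix $A$ with $R_q(A)\ge(\min\{q,k\}/2000)^k$. There is also a matrix with $D(\tilde P\|P)\ge c_0k$, where $c_0>0$ is an absolute constant.*

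*Proof.* Let $B_1,\dots,B_b$ be matrices of ranks $k_1,\dots,k_b$ with $\sum_ik_i=k$. Consider the block-diagonal matrix with blocks $\eta B_1,\eta^2B_2,\dots,\eta^bB_b$.

A linearly independent set of $k$ rows contains exactly $k_i$ rows from block $i$. So volume sampling is the product of the volume sampling distributions of the blocks. As $\eta\to0$, with probability tending to $1$, adaptive sampling finishes each block before it enters the next. Its distribution therefore converges to the product of the adaptive distributions of the blocks. In the limit, $R_q$ is multiplicative over the blocks and the relative entropy is additive.

For the first claim, let $g=\lfloor\min\{q,k\}\rfloor$ and $b=\lceil k/g\rceil$. Choose positive integers $k_i\le g$ with sum $k$, and take $B_i$ from Proposition 11(b). Since $k/b\ge g/2\ge\min\{q,k\}/4$, the convexity of $x\ln x$ gives

$$\prod_iR_q(B_i)\ \ge\ \prod_i\Big(\frac{k_i}{e^6}\Big)^{k_i}\ \ge\ \Big(\frac{k}{be^6}\Big)^k\ \ge\ \Big(\frac{\min\{q,k\}}{4e^6}\Big)^k.$$

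The claim follows for small $\eta$, because $4e^6<2000$.

For the second claim, Proposition 11(a) provides a fixed matrix of rank $2$ for which $\tilde P\ne P$. Its relative entropy is a positive constant. Use $\lfloor k/2\rfloor$ copies of it, together with a $1\times1$ block if $k$ is odd. □

## 5 Discussion

Our comparison goes in one direction: sets that are typical for adaptive sampling are not much rarer under volume sampling. Is the reverse relative entropy $D(P\|\tilde P)$ also $O(k)$? Does Theorem 2 have an analogue for sampling by $p$-th powers of distances, as used in [10]?

We have not optimized the constants. It would be interesting to find the best constant in $D(\tilde P\|P)=O(k)$, and the matrices that approach it.
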